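# Back-Pressure Routing from Head-of-Line Delays Alone in Multihop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Back-pressure algorithms driven by queue lengths achieve maximum throughput, but they can strand the last packets of a flow. Ji, Joo and Shroff showed that head-of-line (HOL) delays can replace queue lengths when routes are fixed, and left the case of dynamic routing open. We settle that case. Our algorithm weights each hop by the difference of logarithms of the HOL waiting times at its two ends, and uses no packet counts or statistics. It is throughput-optimal under arbitrary interference, for bounded link rates and for Markov-modulated channels and arrivals with finite mean. Among increasing unbounded functions that are concave or regularly varying, exactly the slowly varying ones can replace the logarithm. For an initially empty network with bounded adversarial input that leaves slack at every queue, we also bound the waiting time of every packet. This bound is exponential in the ratio of peak rate to slack. A two-queue example shows that no policy that observes only HOL delays and channel states can avoid the exponential, even with unlimited memory.

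## I. Introduction

In each time slot, a multihop wireless network must decide which links transmit and where their packets go. The Queue-length-based Back-Pressure (Q-BP) algorithm of Tassiulas and Ephremides [1] makes both decisions from backlog differences. It is throughput-optimal: it stabilizes every load strictly inside the capacity region. However, a short queue that receives no new packets exerts little pressure and may wait indefinitely. This is known as the *last packet problem*.

Weights based on Head-of-Line (HOL) delays are a natural remedy, since they grow while a queue is ignored. Their throughput-optimality is well established for single-hop traffic [2]–[4]. Ji, Joo and Shroff [5] extended it to multihop flows with fixed routes, through their Delay-based Back-Pressure (D-BP) algorithm. On a fixed route, each queue holds a consecutive block of one flow's packets. A difference of HOL sojourn times is therefore proportional to a queue length in the fluid limit. *Dynamic routing splits and reorders a flow, and this linear relation is lost.* Whether a delay-based scheme can still be throughput-optimal is the open question with which [5] concludes.

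Later work combines dynamic routing with delay information in several ways. Hai et al. [6] weight a queue by the summed sojourn times of all its packets. Vargaftik, Keslassy and Orda [7] modify backlog-based back-pressure so that every queue is repeatedly evacuated. Zhao et al. [8] inflate the queue length as its packets age. All of these weights depend on how many packets a queue holds. To our knowledge, no back-pressure rule that uses only HOL delays has been proved throughput-optimal under dynamic routing.

We give such a rule, called HOL Back-Pressure (H-BP). It measures the time that the HOL packet has spent in its *current* queue, and applies a slowly varying function such as the logarithm. Differences of logarithms were used by Ghaderi, Ji and Srikant [9], to make a bounded multiplicative error in queue lengths harmless. Here the ratio of HOL delay to queue length is unbounded, so another argument is needed. We show that, in any FIFO queue, few packets wait much longer than the HOL delay that they found on arrival. Most packets therefore leave a queue at a weight not much above the weight at which they entered it. This property replaces the linear relation of [5].

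Our contributions are the following.

- We prove that H-BP is throughput-optimal with dynamic routing, from every initial state (Proposition 1). Link rates are bounded, and channels and arrivals are Markov-modulated with finite mean. The fixed-route model of [5] is a special case.
- Among concave or regularly varying weight functions, we show that slow variation is also necessary (Proposition 6). In particular, every positive power of the HOL waiting time, including the first, fails in some three-node network.
- For an initially empty network with bounded adversarial input and positive slack, we bound the waiting time of every packet (Proposition 8). With a hop budget, this is an end-to-end guarantee that does not depend on later arrivals of the packet's flow.
- The bound is exponential in the ratio of peak rate to slack. We prove that, under adversarial channels, this is unavoidable for every policy based on HOL delays (Proposition 10).

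Section II gives the model. Section III presents H-BP and its throughput analysis, Section IV treats worst-case delay, and Section V covers greedy scheduling. Section VI concludes.

## II. System Model

Time is slotted. The network has node set $\mathcal V$ and a set $\mathcal I$ of $N$ FIFO queues. A *hop* $(i,j)$ permits packets to move from queue $i$ to queue $j$, where $j=0$ stands for delivery. Let $\mathcal P$ be the set of hops. Three queue structures are of particular interest.

1. *Fixed routes.* There is one queue for each link of each flow, as in [5].
2. *Dynamic routing.* Each node has one queue for each destination that it can reach. Packets may use any outgoing link from whose end the destination can be reached.
3. *Dynamic routing with a hop budget*, as in [10]. Node $n$ has a queue $(n,d,k)$ for each destination $d\ne n$ and each $k$ with $\operatorname{dist}(n,d)\le k\le|\mathcal V|-1$. Packets enter with $k=|\mathcal V|-1$, and each transmission lowers $k$ by one.

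In structures 1 and 3, the graph of hops is acyclic.

In slot $t$, the controller selects a schedule $M$ from a nonempty set $\mathcal M(t)\subset\mathbb Z_+^{\mathcal P}$, which describes interference and the current channel state. The entry $M_{ij}$ is the number of transmissions offered on hop $(i,j)$. Setting an entry to zero preserves feasibility. A constant $b$ bounds $\sum_jM_{ij}$ and $\sum_jM_{ji}$ for every queue $i$. We write $Co(\cdot)$ for the convex hull, and
$$\operatorname{net}_i(M)=\sum_jM_{ij}-\sum_jM_{ji}.$$

Let $Q_i(t)$ be the length of queue $i$ at the start of slot $t$, and let $S_i(t)=\sum_jM_{ij}(t)$. The queue sends its first $\min(Q_i(t),S_i(t))$ packets, at most $M_{ij}(t)$ of them to $j$. Let $A_i(t)$ be the number of exogenous arrivals. Let $I_i(t)$ be the total number of packets that join the queue in slot $t$, so that $I_i(t)\le A_i(t)+b$.

A packet that joins a queue in slot $a$ can leave from slot $a+1$ on. Its *waiting time* at the start of slot $t$ is $t-a$. The *HOL delay* $D_i(t)$ is the waiting time of the first packet, or zero if the queue is empty. We set $D_0(t)=0$. Always,
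$$D_i(t+1)\le D_i(t)+1.\tag{1}$$
The symbol $\|\cdot\|$ denotes the $L_1$-norm.

Except in Section IV, the input is driven by an exogenous, irreducible, positive recurrent Markov chain $\xi(t)$ on a countable space, with stationary law $\pi$. Both $A(t)$ and $\mathcal M(t)$ are functions of $\xi(t)$, and $\lambda_i=\mathbf E_\pi A_i<\infty$. No higher moment is assumed. Ties, and the assignment of departing packets to scheduled hops, are resolved by any fixed, possibly randomized, rule of the current state. Then $\xi(t)$ and the waiting times of all packets form a countable Markov chain.

We call the network *stable* if there is a finite set of states whose first visit after time zero occurs in finite mean time, from every initial state. For an irreducible chain, this is positive recurrence. The optimal throughput region is
$$\Lambda^*=\{\lambda\ge0:\ \exists\,\nu(\xi)\in Co(\mathcal M(\xi))\text{ with }\lambda_i\le\mathbf E_\pi\operatorname{net}_i(\nu(\xi))\text{ for all }i\}.\tag{2}$$
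Outside $\Lambda^*$, a separating hyperplane gives a weighted backlog that grows linearly under every policy. We say that $\lambda$ is *strictly inside* $\Lambda^*$ if all the inequalities in (2) can be made strict.

Suppose that each queue has a path to $0$ along hops that are sometimes available. Mixing in a small flow on these paths shows that $\rho\lambda$ is strictly inside $\Lambda^*$ for all $\lambda\in\Lambda^*$ and $0\le\rho<1$. In particular, our definition covers the loads treated in [5]. Structures 2 and 3 support the same source-destination rates, because a flow can be routed on simple paths.

## III. Head-of-Line Back-Pressure Algorithm

### A. Algorithm Description

A *weight function* is a strictly increasing, unbounded function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. It is *regularly varying* if, for some $\alpha\ge0$, we have $g(Kx)/g(x)\to K^\alpha$ as $x\to\infty$ for every $K>0$. It is *slowly varying* if $\alpha=0$. By monotonicity, this is equivalent to $g(2x)/g(x)\to1$. The main example is $g(x)=\log(1+x)$.

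**HOL Back-Pressure (H-BP) algorithm:**
$$M(t)\in\operatorname*{argmax}_{M\in\mathcal M(t)}\ \sum_{(i,j)\in\mathcal P}M_{ij}\,\big[g(D_i(t))-g(D_j(t))\big].\tag{3}$$

This is the optimization problem of Q-BP with different weights. Each node measures its HOL delays on its own clock, so packets need not carry time stamps. For $0<\gamma\le1$, a *$\gamma$-approximation* of H-BP is a rule of the current state that always attains at least $\gamma$ times the maximum in (3).

We will use two elementary inequalities. First, $S_i-I_i\ge\operatorname{net}_i(M)-A_i$. Hence a $\gamma$-approximation satisfies, for every $\nu\in Co(\mathcal M(t))$,
$$\sum_ig(D_i(t))\,[S_i(t)-I_i(t)]\ \ge\ \sum_ig(D_i(t))\,[\gamma\operatorname{net}_i(\nu)-A_i(t)].\tag{4}$$

Second, fix a queue and omit its index. If $y_p$ is the waiting time of packet $p$ when it leaves, then
$$S(t)g(D(t))-\sum_{p\text{ leaves in slot }t}g(y_p)\ \le\ b\,\big[g(D(t))-g((D(t+1)-1)^+)\big].\tag{5}$$
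Indeed, FIFO gives $y_p\ge D(t+1)-1$ for each departing packet, and $D(t+1)\le1$ if any offered transmission is unused. So the sum is at least $S(t)g((D(t+1)-1)^+)$. The bracket is nonnegative by (1), and $S(t)\le b$.

### B. Throughput-Optimality

**Proposition 1.** *Let $g$ be a slowly varying weight function. Then H-BP stabilizes the network whenever $\lambda$ is strictly inside $\Lambda^*$. More generally, a $\gamma$-approximation stabilizes it whenever $\lambda/\gamma$ is strictly inside $\Lambda^*$.*

The proof needs three lemmas. The first two concern a single FIFO queue and hold on every sample path, under any scheduler.

Fix positive integers $T$, $K$ and $c$, and suppose that $D(0)\le T$. Then $D(t)\le2T$ for $t\le T$. For a packet still present at time $T$, set $y_p=2T$. Consider a packet $p$ that joins in a slot $a_p\in[0,T)$. Call it *regular* if it is among the first $c$ packets to join in that slot. Call it *late* if
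$$y_p>K\,(D(a_p)+1).$$

**Lemma 2.** *At most $4cT/K$ regular packets are late.*

*Proof.* Let $e_p$ be the slot in which $p$ leaves. If $a_p\le a_q\le e_p$, then
$$D(a_q)\ge a_q-a_p.\tag{6}$$

First consider the late regular packets that are present at time $T$. Let $p$ be the first of them and $q$ the last. By (6), their number is at most
$$c(a_q-a_p+1)\le c(D(a_q)+1)<2cT/K.$$

List the other late regular packets in FIFO order, and divide them into groups. Group $n$ starts with the first unassigned packet $p_n$, and contains all unassigned packets that join no later than slot $e_{p_n}$. Let $q_n$ be its last packet. By (6), the size of the group is at most
$$c(D(a_{q_n})+1)<\frac cK\,(e_{q_n}-a_{q_n}).$$
The construction and the FIFO order give
$$a_{q_{n+2}}\ge a_{p_{n+2}}>e_{p_{n+1}}\ge e_{q_n}.$$
Thus the intervals $[a_{q_n},e_{q_n}]\subset[0,T]$ with odd $n$ are disjoint, and so are those with even $n$. The groups therefore contain at most $2cT/K$ packets. ∎

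Define
$$\phi(t)=\frac{g(D(t))}{g(2T)}\in[0,1],\qquad\omega=\omega_K(T)=\sup_{0\le x\le2T}\frac{g(K(x+1))-g(x)}{g(2T)}.$$
Slow variation enters only through the fact that
$$\omega_K(T)\to0\quad\text{as }T\to\infty,\text{ for each fixed }K.\tag{7}$$
To see this, fix $\eta>0$. The numerator is at most $\eta g(x)$ for all large $x$. It is bounded for the remaining $x$, while $g(2T)\to\infty$.

**Lemma 3.** *With all sums taken over $0\le t<T$,*
$$\sum|\phi(t+1)-\phi(t)|\le1+2\omega T,\tag{8}$$
$$\sum\phi(t)\ge\tfrac12D(T)-2T/K-\omega T,\tag{9}$$
$$Q(T)+\sum\phi(t)[S(t)-I(t)]\le Q(0)+\frac{4cT}K+(b+c)\omega T+b+\sum(I(t)-c)^+.\tag{10}$$

*Proof.* By (1), each upward step of $\phi$ is at most $\omega$. Since $\phi$ takes values in $[0,1]$, this gives (8).

For $1\le k\le\min(T,D(T))$, inequality (1) gives $D(T-k)\ge D(T)-k$. Hence $\phi(T-k)\ge1-\omega$ whenever $K(D(T)-k+1)\ge2T$. At most $2T/K$ values of $k$ fail this condition, and $\min(T,D(T))\ge D(T)/2$. This proves (9).

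For (10), give each packet the value $v_p=g(y_p)/g(2T)\le1$. The packets present at time $T$ have value one. Also, $g((D(t+1)-1)^+)/g(2T)\ge\phi(t+1)-\omega$. Dividing (5) by $g(2T)$ and summing over $t$, we obtain
$$Q(T)+\sum\phi(t)S(t)\le\sum_pv_p+b(1+\omega T),$$
where $p$ ranges over the initial packets and those that join before time $T$.

The initial packets contribute at most $Q(0)$. A regular packet that is not late has $v_p\le\phi(a_p)+\omega$. These packets contribute at most $\sum\phi(t)I(t)+c\omega T$. By Lemma 2, there are at most $4cT/K+\sum(I(t)-c)^+$ other packets. ∎

The last lemma says that weights of small total variation cannot correlate with the input. Its proof is in Appendix A.

**Lemma 4.** *Let $z$ be $\pi$-integrable with mean zero, and let $v_T=o(T)$. For every $\xi(0)$, almost surely,*
$$\sup_\phi\Big|\sum_{t<T}\phi(t)z(\xi(t))\Big|=o(T).$$
*The supremum is over all $\phi:\{0,\dots,T\}\to[0,1]$ with total variation at most $v_T$.*

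*Proof of Proposition 1.* Choose $\nu(\cdot)$ and $\epsilon\in(0,1]$ so that each function
$$z_i(\xi)=\gamma\operatorname{net}_i(\nu(\xi))-A_i(\xi)$$
has stationary mean at least $\epsilon$. Fix a state $\xi_0$, and first let $\xi(0)=\xi_0$.

Below, $o(T)$ denotes a quantity that depends only on $T$ and the path of $\xi$, and whose ratio to $T$ tends to zero almost surely. The bounds are uniform over all permitted decisions, and over all initial states with $\|Q(0)\|\le T$ and $\|D(0)\|\le T$.

*Step 1: A pathwise contraction.* By (7) and the ergodic theorem, the error terms in (10), divided by $T$, have upper limit at most
$$4c/K+\mathbf E_\pi(A_i+b-c)^+.$$
Letting $K\to\infty$ and then $c\to\infty$ gives
$$\|Q(T)\|+\sum_i\sum_{t<T}\phi_i(t)[S_i(t)-I_i(t)]\le\|Q(0)\|+o(T).$$
By (4), the double sum is at least $\sum_i\sum_t\phi_i(t)z_i(\xi(t))$. By (8) and Lemma 4, this is at least $\epsilon\sum_i\sum_t\phi_i(t)-o(T)$. Applying (9) and letting $K\to\infty$, we get
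$$\|Q(T)\|+\tfrac\epsilon2\|D(T)\|\le\|Q(0)\|+o(T).\tag{11}$$

If $D_i(T)\le T$, every packet in queue $i$ joined during the last $D_i(T)$ slots. The strong law for $A_i$ then gives $Q_i(T)\le(\lambda_i+b)D_i(T)+o(T)$. If $D_i(T)>T$, we must also count the initial packets, which number at most $T<D_i(T)$. In both cases,
$$Q_i(T)\le(\lambda_i+b+1)D_i(T)+o(T).\tag{12}$$

Put
$$L(t)=\|Q(t)\|+\tfrac\epsilon4\|D(t)\|,\qquad C=\max_i\lambda_i+b+2,\qquad\delta=\frac\epsilon{4C}.$$
By (12), $L(T)\le C\|D(T)\|+o(T)$. Together with (11), this shows that
$$(1+\delta)L(T)\le L(0)+o(T)\quad\text{whenever }L(0)\le\epsilon T/4.\tag{13}$$

*Step 2: Contraction in mean.* Let $\tau_n\ge n$ be the time of the $n$-th return of $\xi$ to $\xi_0$. Let $\zeta_n$ be the maximum of $((1+\delta)L(\tau_n)-L(0))^+$ over all permitted decisions and all initial states with $L(0)\le\epsilon n/4$. Since $\tau_n/n\to1/\pi(\xi_0)$, (13) gives $\zeta_n/n\to0$ almost surely. Moreover,
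$$\zeta_n\le2\Big(n+N\tau_n+\sum_{t<\tau_n}\|A(t)\|\Big).$$
The right side is a sum of $n$ i.i.d. integrable variables, one for each return cycle. Thus $\zeta_n/n$ is uniformly integrable, and $\mathbf E\zeta_n=o(n)$.

Take $n=\lceil4L(0)/\epsilon\rceil$. There are constants $L_0$, $C'$ and $\rho<1$ such that
$$\mathbf EL(\tau_n)\le\rho L(0)\quad\text{and}\quad\mathbf E\tau_n\le C'L(0)\qquad\text{if }L(0)>L_0.\tag{14}$$

*Step 3: Return to a finite set.* We finish with the usual state-dependent drift argument [3], [11]. The set $F=\{\xi=\xi_0,\ L\le L_0\}$ is finite. Apply (14) in successive stages, using the strong Markov property, until a stage ends in $F$. The expected total duration is at most $C'L(0)\sum_{k\ge0}\rho^k$.

From an arbitrary state, first wait for a time $t\ge1$ with $\xi(t)=\xi_0$. This time and the number of arrivals before it have finite means, because every state of $\xi$ occurs with positive probability in a return cycle. So $L$ has finite mean at that time, and $F$ is reached in finite mean time. ∎

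Proposition 1 allows some arrival rates to be zero. It therefore applies to the last packets of a flow that has stopped.

**Corollary 5.** *Under the assumptions of Proposition 1, suppose that the graph of hops is acyclic. From every initial state, the time needed to deliver all the initial packets has finite mean.*

*Proof.* Let the integer $x$ exceed every HOL delay that occurs in $F$. A packet cannot stay in one queue while the chain makes $x$ further visits to $F$. It makes at most $N$ hops, so it is delivered by the $Nx$-th visit. Since $F$ is finite, the time of that visit has finite mean. ∎

### C. Necessity of Slow Variation

Consider a source queue $1$, a relay queue $2$ and a destination. The hops $(1,0)$, $(1,2)$ and $(2,0)$ have constant rates $r$, $mr$ and $r$, where $m>1$. At most one hop is active in a slot. Arrivals occur only at the source. They are i.i.d., equal to $r-1$ with probability $3/4$ and to $r+1$ otherwise.

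The vector $\lambda=(r-\frac12,0)$ is strictly inside $\Lambda^*$: use $(2,0)$ for a fraction $1/(4r)$ of the time and $(1,0)$ for the rest. Let $B(t)=Q_1(t)+Q_2(t)$.

**Proposition 6.** *Let $g$ be a weight function that is concave or regularly varying, but not slowly varying. There are $m$ and $r$ for which H-BP, started from the empty state, has $B(t)\to\infty$ almost surely. Hence, among concave or regularly varying weight functions, H-BP is throughput-optimal in every network if and only if $g$ is slowly varying.*

The relay adds no capacity, but H-BP fills it whenever it is empty. Its packets then age until they must be served, and the cycle starts again. The following lemma, proved in Appendix B, gives the thresholds of this cycle.

**Lemma 7.** *For $g$ as in Proposition 6, there exist $m>1$, $0<\theta<\beta<1/4$, an integer $r\ge12/\theta$ with $mr$ an integer, and arbitrarily large numbers $u$ with the following property. If the network starts empty and $ru\le B(t)\le(1+\theta)ru$, then in slot $t$:*

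1. *hop $(1,2)$ is scheduled if $D_2\le\theta u$, and is not scheduled if $D_2\ge\beta u/4$;*
2. *hop $(2,0)$ is not scheduled if $D_2\le\beta u$, and is scheduled if $D_2\ge2u$.*

*Proof of Proposition 6.* Fix a large $u$ from Lemma 7. Consider a period during which $B$ stays in the band $[ru,(1+\theta)ru]$. We first show that the relay cannot stay nonempty for more than $9u$ slots of this period.

A run of slots in which the relay is nonempty and $(1,2)$ is not scheduled has length at most $4u$. Indeed, after $\lceil2u\rceil$ such slots every packet in the relay has waited at least $2u$. From then on, its at most $(1+\theta)ru$ packets leave at rate $r$.

Suppose that the run ends because $(1,2)$ is scheduled, in a slot $t$ in which the relay is still nonempty. Then $D_2(t)<\beta u/4$. Put $t_0=t-D_2(t)$. The HOL packet remains until its waiting time exceeds $\beta u$, so $(1,2)$ is not scheduled between times $t_0+\beta u/4$ and $t_0+\beta u$. After that, every packet in the relay has waited at least $3\beta u/4$. By induction, $(1,2)$ stays unscheduled until the relay empties. Thus a final run begins within $u$ slots of $t$, and the total length is at most $4u+u+4u$.

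Once the relay is empty, (1) and Lemma 7 force at least $\theta u$ consecutive uses of $(1,2)$. So every window of $\lceil10u\rceil$ slots within the period contains at least $\theta u$ slots with no delivery. The backlog rises by at least $r-1$ in each such slot, and falls by at most one in any slot. Over the window, it changes by at least $r\theta u-11u>0$.

It follows that $B$ falls by at most $11u$ during any period spent in the band. Crossing the band downward would require a fall of at least $\theta ru-2>11u$ within it, so no such crossing occurs.

Finally, $B$ increases in every slot with $r+1$ arrivals, and arbitrarily long runs of such slots occur almost surely. Hence $B$ eventually exceeds each band and never again falls below it. Since $u$ can be arbitrarily large, $B(t)\to\infty$. ∎

## IV. Worst-Case Packet Delay

We now drop the stochastic assumptions and use an adversarial model of the kind studied for queue-based control in [12], [13]. An input sequence $(A(t),\mathcal M(t))$ is *$(c,w,\epsilon)$-admissible* if $A_i(t)+b\le c$ for all $i$ and $t$, and there exist $\nu(t)\in Co(\mathcal M(t))$ such that
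$$\sum_{t=kw}^{(k+1)w-1}\big[\operatorname{net}_i(\nu(t))-A_i(t)\big]\ge\epsilon w\qquad\text{for all }i\in\mathcal I,\ k\ge0.\tag{15}$$
Here $c$ is a peak rate, $w$ is a frame length, and $\epsilon>0$ is the slack. Note that $\epsilon\le b\le c$. Flows may start and stop at any time.

### A. Delay Guarantee of H-BP

**Proposition 8.** *Let $g(x)=\log(1+x/h)$ with $h\ge1$. Suppose that the network starts empty and the input is $(c,w,\epsilon)$-admissible. Under H-BP, for all $i$ and $t$,*
$$D_i(t)\le9he^{2J},\qquad\text{where }J=\frac{2cN(1+g(w))}\epsilon.$$
*For $h=w$, this gives $D_i(t)\le9w\,e^{7cN/\epsilon}$. With loop-free fixed routes or a hop budget, the end-to-end delay of every packet is at most $|\mathcal V|-1$ times the bound on $D_i(t)$.*

The proof uses a Lyapunov function modeled on the available storage of a dissipative system [14]. For a queue whose packets have current waiting times $y_1,\dots,y_n$, define
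$$V=\max_{s\ge0}\Big\{\sum_{p=1}^ng(y_p+s)-cs\Big\}.\tag{16}$$
This is the largest total weight that could be collected by holding the packets longer, at a price of $c$ per slot.

**Lemma 9.** *Under the assumptions of Proposition 8, each queue satisfies $0\le V(t)\le cD(t)\,g(2D(t))$ and*
$$V(t+1)+b\,g(D(t+1))\le V(t)+b\,g(D(t))+2c-g(D(t))[S(t)-I(t)].\tag{17}$$

*Proof.* The derivative in $s$ of the expression in (16) is at most $n/(1+s)-c$. Hence the maximum is attained at some $s\le(n/c-1)^+$. The queue starts empty and receives at most $c$ packets per slot, so $Q(t)\le cD(t)$. This gives the upper bound on $V(t)$. Taking $s=0$ gives the lower bound.

Divide slot $t$ into three operations.

1. Remove the departing packets. For every $s$, the sum in (16) falls by at least $\sum_{p\text{ leaves}}g(y_p)$. So $V$ falls by at least this amount.
2. Add the $I(t)$ new packets with waiting time zero. Now $n\le c(D(t)+1)$, so the new maximum is attained at some $s\le D(t)$. Hence $V$ rises by at most $I(t)g(D(t))$.
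3. Increase every waiting time by one. Substituting $s+1$ for $s$ shows that $V$ rises by at most $c$.

Combine these bounds with (5). Since $g((x-1)^+)\ge g(x)-1$ and $b\le c$, we obtain (17). ∎

*Proof of Proposition 8.* Write $\psi_i(t)=g(D_i(t))$ and $z_i(t)=\operatorname{net}_i(\nu(t))-A_i(t)$, so that $|z_i(t)|\le c$. Consider a slot $t$ of the frame that starts at $t_0$. By (1) and the subadditivity of $g$,
$$\psi_i(t_0+w)-g(w)\le\psi_i(t)\le\psi_i(t_0)+g(w).$$
Also, $\psi_i(t_0+w)\le\psi_i(t_0)+g(w)$. Therefore
$$|\psi_i(t)-\psi_i(t_0)|\le2g(w)+\psi_i(t_0)-\psi_i(t_0+w).$$
With (15), this gives
$$\sum_{t=t_0}^{t_0+w-1}\psi_i(t)z_i(t)\ge\epsilon w\,\psi_i(t_0)-cw\,\big[2g(w)+\psi_i(t_0)-\psi_i(t_0+w)\big].$$
Let $\Psi=\sum_i[V_i+(b+cw)\psi_i]\ge0$. Sum (17) over the queues and the frame, and apply (4) with $\gamma=1$. The result is
$$\Psi(t_0+w)-\Psi(t_0)\le\epsilon w\Big(J-\sum_i\psi_i(t_0)\Big).\tag{18}$$

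Define $R$ by $g(R)=J+1$. Since $\epsilon\le c$, we have $J\ge2$ and $R\ge w$. Call a frame *low* if all HOL delays at its start are at most $R$. The first frame is low. By (18), every frame that is not low reduces $\Psi$ by at least $\epsilon w$.

At the end of a low frame, all HOL delays are at most $2R$. Lemma 9 then gives $\Psi\le4cNR\,g(4R)$. Hence the next low frame starts within $4cNR\,g(4R)/\epsilon$ slots. Using (1) and $g(4R)\le J+3$, we get, at all times,
$$D_i(t)\le2R+2J(J+3)R\le3e^JR\le9he^{2J}.$$
The second inequality holds because $J\ge2$, and the third because $R\le he^{J+1}$.

For $h=w$, we have $2J=4(1+\log2)cN/\epsilon\le7cN/\epsilon$. Finally, the end-to-end delay of a packet is the sum of its waiting times in at most $|\mathcal V|-1$ queues. ∎

### B. A Lower Bound for All HOL-Based Policies

Call a policy *HOL-based* if its decision in slot $t$ is a function of $D(0),\dots,D(t)$ and $\mathcal M(0),\dots,\mathcal M(t)$. It need not be a back-pressure rule, and it may know $c$, $w$ and $\epsilon$.

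Consider two single-hop queues, of which at most one is served in each slot. Their service rates vary with time and are at most $b=r$.

**Proposition 10.** *Let $r\ge30$ be an integer. For every HOL-based policy in this network, started empty, there is a $(2r,1,1)$-admissible input under which some HOL delay exceeds $e^{r/3000}-1$.*

On the same inputs, H-BP with $g(x)=\log(1+x)$ keeps all delays at most $9e^{28r}$, by Proposition 8. Thus the best guarantee of an HOL-based policy is $e^{\Theta(r)}$, and H-BP attains it up to the constant in the exponent.

*Proof.* Put $\kappa=3000/r$, and define the convex function
$$G(q)=q+\kappa\int_0^q\log(1+x/r)\,dx,\qquad\text{so that }G''(q)=\frac\kappa{r+q}.$$
We construct the input in epochs, with at most $r$ arrivals per slot. We show that $G(Q_1)+G(Q_2)$ can be raised by a fixed amount in any epoch that starts with both HOL delays at most $e^{1/\kappa}-1$.

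Let $q_1,q_2$ be the queue lengths at the start of such an epoch. Since $q_i\le rD_i$, we have $1\le G'(q_i)\le2$. Let $j$ index a shorter queue, and set
$$\ell=\max(1,\lfloor q_j/r\rfloor),\qquad\mu_i=\lfloor r/G'(q_i)\rfloor\in[r/2-1,\ r].$$
The epoch lasts $\ell$ slots, during which queue $i$ can be served at rate $\mu_i$.

Consider two arrival patterns. In pattern $i$, queue $i$ receives $\mu_i-4$ packets in each slot, and the other queue $i'$ receives none. Both patterns are admissible. Indeed, giving queue $i'$ a fraction $1/\mu_{i'}$ of the slot serves it at rate one, and leaves queue $i$ the rate $\mu_i-\mu_i/\mu_{i'}\ge\mu_i-3$.

The policy makes the same decisions, and sends the same packets, under both patterns. If $\ell=1$, its decision precedes the arrivals. If $\ell>1$, each queue starts with at least $\ell r$ packets, so no new packet is sent or seen at the head during the epoch.

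Let $\Delta_k$ be the change in the length of queue $k$ over the epoch. Since $G'(q_k)\mu_k\le r$ for both $k$, pattern $i$ gives
$$\sum_kG'(q_k)\Delta_k\ge\ell\,\big[G'(q_i)(\mu_i-4)-r\big]\ge-10\ell.$$
The values of $\Delta_j$ under the two patterns differ by $\ell(\mu_j-4)\ge\ell r/3$. Choose a pattern for which $|\Delta_j|\ge\ell r/6$.

The length of queue $j$ stays at most $q_j+\ell r\le3\ell r$, and $G''\ge\kappa/(4\ell r)$ on $[0,3\ell r]$. Apply Taylor's formula to queue $j$ and convexity to the other queue. The sum $G(Q_1)+G(Q_2)$ rises by at least
$$-10\ell+\frac12\cdot\frac\kappa{4\ell r}\Big(\frac{\ell r}6\Big)^2=\Big(\frac{3000}{288}-10\Big)\ell>0.4.$$
This sum is bounded while the HOL delays are at most $e^{1/\kappa}-1$. So that level is exceeded after finitely many epochs. The input can then be continued in any admissible way. ∎

Randomization does not give a better almost-sure guarantee. The proof applies to each fixed random seed, and there are only countably many finite input sequences. One of them therefore defeats the policy with positive probability.

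## V. Greedy Algorithms

Solving (3) exactly can be computationally hard, as it is for Q-BP. Suppose that interference is pairwise, and that an active hop transmits at its current rate. Let $\chi$ be the largest number of mutually compatible hops in the interference set of any hop, where that set includes the hop itself. Under 1-hop interference, $\chi\le2$.

**Greedy H-BP algorithm:** Give each hop $(i,j)$ a weight equal to its rate times $g(D_i(t))-g(D_j(t))$. Repeatedly activate a remaining hop of largest positive weight, and discard the hops that interfere with it.

**Corollary 11.** *For a slowly varying weight function, Greedy H-BP stabilizes the network whenever $\chi\lambda$ is strictly inside $\Lambda^*$.*

*Proof.* We use the standard charging argument for greedy schedules (see [15]). Each positive-weight hop of an optimal schedule lies in the interference set of a chosen hop of at least the same weight. Each chosen hop is charged at most $\chi$ times. The algorithm is therefore a $1/\chi$-approximation, and Proposition 1 applies. ∎

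## VI. Conclusion

One locally measured HOL delay per queue suffices for throughput-optimal routing and scheduling. This answers the question left open in [5], and the proof needs no linear relation between delays and queue lengths. With logarithmic weights and a hop budget, the same algorithm gives every packet a finite delay guarantee under admissible adversarial input. The exponential dependence of that guarantee on the ratio of peak rate to slack is unavoidable for HOL-based policies.

Our lower bound uses adversarial channels. We have not determined how the mean delay of H-BP grows with the load in a fixed network with stationary input.

## Appendix A: Proof of Lemma 4

Fix $\eta>0$. By truncating and centering, write $z=z'+z''$, where $z'$ has mean zero, $|z'|\le H$ for some constant $H$, and $\mathbf E_\pi|z''|\le\eta$. Abbreviate $z'(\xi(t))$ to $z'(t)$, and likewise for $z$ and $z''$. For an integer $n\ge1$, let
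$$\bar z(t)=\frac1n\sum_{k=0}^{n-1}z'(t+k).$$
Summation by parts gives, for each $k\ge0$,
$$\Big|\sum_{t<T}\phi(t)\,[z'(t+k)-z'(t+k+1)]\Big|\le H(v_T+2).$$
Consequently,
$$\Big|\sum_{t<T}\phi(t)z(t)\Big|\le\sum_{t<T}|\bar z(t)|+\sum_{t<T}|z''(t)|+nH(v_T+2).$$
The right side does not depend on $\phi$. By the pointwise ergodic theorem, its ratio to $T$ converges almost surely to a limit of at most $\mathbf E_\pi|\bar z(0)|+\eta$. This holds from every initial state, since every state has positive stationary probability. By the mean ergodic theorem, $\mathbf E_\pi|\bar z(0)|\to0$ as $n\to\infty$. Let $n\to\infty$, and then let $\eta\to0$ along a sequence. ∎

## Appendix B: Proof of Lemma 7

We first find a sequence $u_k\to\infty$ such that
$$g(u_ky)/g(u_k)\to f(y)\qquad\text{for all }y>0,\tag{19}$$
where $f$ is positive and continuous, and strictly increasing on $(0,1]$.

If $g$ is regularly varying, its index $\alpha$ is positive, and $f(y)=y^\alpha$ works. If $g$ is concave, choose $u_k$ so that $g(2u_k)/g(u_k)$ stays bounded away from one. The functions in (19) are increasing and concave, and lie between $\min(y,1)$ and $\max(y,1)$. By Helly's selection theorem, a subsequence converges to a positive, nondecreasing, concave function $f$. Concavity gives continuity on $(0,\infty)$. Together with $f(2)>f(1)$, it also gives strict increase on $(0,1]$.

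We now choose the constants. Set $\beta=(1-f(1/2))/4$. Choose a rational number $a$ with $f(\beta/8)<a<f(\beta/4)$, and put $m=1/(1-a)$. Since $a<f(1/2)$, we have $m\beta<1/4$. Since $f$ is continuous and $f(1)=1$, there is $\theta\in(0,\beta/8)$ with
$$f(\beta/8)<a\,f(1-2m\theta),\qquad f(\beta/4)>a\,f(1+2\theta).\tag{20}$$
Choose an integer $r\ge12/\theta$, with $mr$ an integer, so large that
$$\frac{(1+\theta)r}{r-1}<1+2\theta,\qquad\frac{(1-m\theta)r}{r+1}>1-2m\theta.$$
Finally, let $u=u_k$ for any sufficiently large $k$.

The hops $(1,0)$, $(1,2)$ and $(2,0)$ have weights
$$r\,g(D_1),\qquad mr\,[g(D_1)-g(D_2)],\qquad r\,g(D_2).$$
So $(1,2)$ is the unique maximizer if $g(D_2)<a\,g(D_1)$, and is not a maximizer if $g(D_2)>a\,g(D_1)$. Likewise, $(2,0)$ is the unique maximizer if $D_2>D_1$, and is not a maximizer if $D_2<D_1$.

Since the network starts empty and service is FIFO,
$$(r-1)(D_1-1)\le Q_1\le(r+1)D_1,\qquad Q_2\le mrD_2.$$
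When $ru\le B\le(1+\theta)ru$, the first inequality gives $D_1\le(1+2\theta)u$. The four claims of the lemma now follow.

- If $D_2\le\theta u$, then $Q_1\ge(1-m\theta)ru$, so $D_1\ge(1-2m\theta)u$. By (19) and (20), $g(D_2)<a\,g(D_1)$.
- If $D_2\ge\beta u/4$, then (19) and (20) give $g(D_2)>a\,g(D_1)$.
- If $D_2\le\beta u$, then $Q_1\ge3ru/4$, so $D_1\ge3u/8>D_2$.
- If $D_2\ge2u$, then $D_2>D_1$. ∎

## References

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, no. 12, pp. 1936–1948, 1992.

[2] A. Mekkittikul and N. McKeown, "A starvation-free algorithm for achieving 100% throughput in an input-queued switch," in *Proc. ICCCN*, 1996.

[3] M. Andrews, K. Kumaran, K. Ramanan, A. Stolyar, R. Vijayakumar, and P. Whiting, "Scheduling in a queuing system with asynchronously varying service rates," *Probability in the Engineering and Informational Sciences*, vol. 18, 2004.

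[4] B. Sadiq and G. de Veciana, "Throughput optimality of delay-driven MaxWeight scheduler for a wireless system with flow dynamics," in *Proc. Allerton Conference*, 2009.

[5] B. Ji, C. Joo, and N. B. Shroff, "Delay-based back-pressure scheduling in multihop wireless networks," *IEEE/ACM Trans. Networking*, vol. 21, no. 5, 2013. arXiv:1011.5674.

[6] L. Hai, Q. Gao, J. Wang, H. Zhuang, and P. Wang, "Delay-optimal back-pressure routing algorithm for multihop wireless networks," *IEEE Trans. Vehicular Technology*, vol. 67, no. 3, 2018.

[7] S. Vargaftik, I. Keslassy, and A. Orda, "No packet left behind: Avoiding starvation in dynamic topologies," *IEEE/ACM Trans. Networking*, vol. 25, 2017.

[8] Z. Zhao, B. Radojičić, G. Verma, A. Swami, and S. Segarra, "Biased backpressure routing using link features and graph neural networks," *IEEE Trans. Machine Learning in Communications and Networking*, 2024. arXiv:2407.09753.

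[9] J. Ghaderi, T. Ji, and R. Srikant, "Flow-level stability of wireless networks: Separation of congestion control and packet scheduling," arXiv:1209.5464, 2012.

[10] L. Ying, S. Shakkottai, A. Reddy, and S. Liu, "On combining shortest-path and back-pressure routing over multihop wireless networks," *IEEE/ACM Trans. Networking*, vol. 19, no. 3, 2011.

[11] V. Malyshev and M. Menshikov, "Ergodicity, continuity and analyticity of countable Markov chains," *Trans. Moscow Mathematical Society*, vol. 39, pp. 3–48, 1979.

[12] M. Andrews, K. Jung, and A. Stolyar, "Stability of the max-weight routing and scheduling protocol in dynamic networks and at critical loads," in *Proc. ACM STOC*, 2007.

[13] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

[14] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Archive for Rational Mechanics and Analysis*, vol. 45, pp. 321–351, 1972.

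[15] X. Lin and N. B. Shroff, "The impact of imperfect scheduling on cross-layer congestion control in wireless networks," *IEEE/ACM Trans. Networking*, vol. 14, no. 2, pp. 302–315, 2006.
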